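# What Head-to-Head Contests Decide in an Evolutionary Game

Claude

*Autonomous unpublished manuscript*

## Abstract

Evidence about competing behaviors often says only which can invade which. In a recent three-strategy model of democratic backsliding, disruptors persist although they lose to defenders head-to-head. We ask what the signs of pairwise invasion rates decide in matrix games with any number of strategies. Under replicator dynamics, a strategy dies out for all payoffs with given signs, from almost every initial state, exactly when it can be invaded and cannot be reached from a cycle of the invasion graph. It keeps a positive time-averaged share, in the same sense, exactly when it lies on every cycle and every other strategy can be invaded. If strategies may differ in how actively their users take part in imitation, signs almost never rule out coexistence. With at least 20,000 strategies, an invasion graph admits a linearly stable equilibrium with all strategies present, for some payoffs and activity levels, exactly when it lies outside three explicit families. The same classification holds for competitive Lotka–Volterra systems.

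**Keywords:** evolutionary game theory, replicator dynamics, invasion graph, emergent coexistence, Lotka–Volterra competition, qualitative stability

## Introduction

Suppose that defenders of democratic institutions would defeat disruptors in a direct contest. Topaz [1] shows that disruption can nevertheless persist once a third response is available, one that spares norm-breakers and penalizes those who confront them. The political arguments for that model concern the signs of invasion rates. Their magnitudes have not been measured, and a real population may use many more than three strategies. We ask which conclusions follow from the signs alone, however many strategies there are.

We record the signs in an *invasion graph*, with an arrow from each strategy to every strategy that can invade it. Our first result determines, for every such graph, which strategies must die out and which must survive under replicator dynamics, from almost every initial state. A strategy must die out exactly when it can be invaded and lies neither on a cycle nor downstream of one. It must survive exactly when every cycle passes through it and every other strategy can be invaded. For any other strategy, both fates occur on open sets of payoffs and initial states.

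Replicator dynamics treat all actors as equally likely to take part in the encounters through which behavior spreads. Conflict-averse citizens, however, participate less in some forms of politics [2]. We therefore let activity depend on strategy, which changes neither the equilibria nor the outcome of any two-way contest. Our second result classifies the graphs with at least 20,000 strategies that then allow a linearly stable equilibrium with every strategy present. There are only three obstructions. The graph may have no arrows. One strategy may invade all others while another invades none. Or the graph may have a special form, close to a permutation, with the wrong parity. The classification also holds for competitive Lotka–Volterra systems.

Three lines of work lie near these results. The first draws dynamical conclusions from sign information. Three-strategy replicator dynamics and three-species competition have been classified [3–5], and a strict hierarchy of competitors has a single survivor [6]. Graph conditions are known for catalytic networks [7] and for zero-sum games [8, 9]. Hofbauer and Schreiber [10] obtain permanence from the signs of invasion rates into *all* subcommunities. Our graph records only invasions into single-strategy populations, and we impose no structure on the payoffs.

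The second line concerns community assembly. Friedman, Higgins, and Gore [11] proposed predicting which species survive together from pairwise competition experiments. Chang et al. [12] then found stable bacterial communities in which most pairs cannot coexist alone. Models show that this *emergent coexistence* can arise from pairwise interactions [13, 14]. Our second result identifies, for large communities, every pattern of pairwise outcomes for which Lotka–Volterra competition can produce it.

The third line asks which signs of interaction *coefficients*, such as competition, predation, and mutualism, make stable coexistence impossible [15, 16]. That is a different question. All our Lotka–Volterra systems share one coefficient pattern, pure competition, for which weak interactions give coexistence at once. Prescribing the *outcome* of every pair removes that option.

Several of our tools are classical. They are volume arguments for game dynamics [7, 17], the relation between shares and time-averaged payoffs [18], the permanence of the hypercycle [7, 19], and the stabilization theorem of Fisher and Fuller [20, 21].

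Results sets out the model and treats equal and then unequal activity. Discussion returns to the political model and states the limitations. Methods proves the five lemmas used along the way.

## Results

### Strategies, invasion graphs, and dynamics

There are $n\ge2$ strategies, with shares $x$ on the simplex and vertices $e_1,\dots,e_n$. The payoff matrix $M$ has zero diagonal, which can always be arranged by adding constants to its columns. Payoffs are $\pi_i=(Mx)_i$, with average $\bar\pi=x^\top Mx$. Strategy $i$ *invades* $j$ when $M_{ij}>0$.

An invasion graph $G$ is any directed graph on the strategies without loops. A matrix *realizes* $G$ if $M_{ij}>0$ whenever $j\to i$ and $M_{ij}<0$ for all other $i\ne j$. It *fits* $G$ if these inequalities hold weakly. Cycles are directed, and a mutually invading pair is a cycle of length two. A strategy on a cycle counts as reachable from it. A *sink* is a strategy that no other invades. Its vertex is asymptotically stable.

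Give users of strategy $i$ an activity level $d_i>0$, let two actors meet at a rate proportional to the product of their levels, and let them imitate in proportion to payoff differences. Then

$$\dot x_i=\sum_j d_id_j\,x_ix_j\,(\pi_i-\pi_j). \tag{1}$$

When every $d_i=1$, this is the replicator equation

$$\dot x_i=x_i(\pi_i-\bar\pi). \tag{2}$$

We also consider the competitive Lotka–Volterra system

$$\dot N_i=r_iN_i\Big(1-\sum_j\alpha_{ij}N_j\Big),\qquad r_i>0,\quad \alpha_{ij}>0,\quad \alpha_{ii}=1. \tag{3}$$

Here $i$ invades $j$ when $\alpha_{ij}<1$, so we set $M_{ij}=1-\alpha_{ij}$. We call an equilibrium *stable* when all eigenvalues of its linearization have negative real part.

### Equal activity: forced extinction and forced survival

Let $M$ realize $G$, and consider (2). The Jacobian at an interior equilibrium has trace $-\bar\pi$, an identity used in [1]. Lemma 1 in Methods gives a global counterpart: from almost every initial state,

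$$\liminf_{t\to\infty}\frac1t\int_0^t\bar\pi\,ds\ge0. \tag{4}$$

Fix an interior trajectory satisfying (4), and let $\bar x(t)$ be its average over $[0,t]$. Integrating (2) gives

$$\frac1t\log x_i(t)=(M\bar x(t))_i-\frac1t\int_0^t\bar\pi\,ds+o(1).$$

The largest share is at least $1/n$, so the maximum of the left side over $i$ tends to zero. Hence

$$\frac1t\log x_i(t)=(M\bar x(t))_i-\max_j(M\bar x(t))_j+o(1),\qquad \liminf_{t\to\infty}\max_j(M\bar x(t))_j\ge0. \tag{5}$$

This yields an elimination rule. *Suppose that $i$ is not a sink, that $t_k\to\infty$, and that $\bar x_j(t_k)\to0$ for every $j$ that $i$ invades. Then $\limsup_k t_k^{-1}\log x_i(t_k)<0$.*

To prove it, pass to a subsequence that attains the upper limit and along which $\bar x(t_k)\to\xi$. By (5), the limit is $(M\xi)_i-\max_j(M\xi)_j$, and the maximum is nonnegative. If $\xi\ne e_i$, the first term is negative, because $\xi$ gives no weight to the strategies that $i$ invades. If $\xi=e_i$, the first term is zero and the maximum is positive, because $i$ is not a sink.

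Now let $A$ be a strategy that is not a sink and cannot be reached from a cycle. The strategies from which $A$ can be reached, including $A$, contain no cycle and no sink. Order them so that all arrows point forward. The rule, applied to each in turn, shows that each share tends to zero exponentially.

Next suppose that every cycle passes through $A$ and that no other strategy is a sink. Assume that $\bar x_A(t_k)\to0$ for some $t_k\to\infty$. Order the other strategies so that the arrows among them point forward, and suppose inductively that $\bar x_j(t_k)\to0$ for every $j$ that $i$ invades. For $0<\theta\le1$ we have $\bar x_j(\theta t_k)\le\bar x_j(t_k)/\theta\to0$, so the rule gives $x_i(\theta t_k)\to0$. By dominated convergence,

$$\bar x_i(t_k)=\int_0^1x_i(\theta t_k)\,d\theta\to0.$$

All the averages then tend to zero, although they sum to one. Therefore $\liminf\bar x_A(t)>0$.

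Finally, suppose that $G$ has no cycle. Every strategy other than a sink dies out. On the face spanned by the sinks, $\bar\pi<0$ except at the vertices. By (4), the trajectory accumulates at one of these vertices, and so converges to it.

### Equal activity: realizing every other fate

To show that these conditions are necessary, we build games in which a chosen set of strategies persists and the rest disappear. A *trap* is a nonempty compact set of interior states that the flow, at some positive time, carries into the set's own interior.

Lemma 2 reduces the task to a smaller game. Suppose that a matrix on a set $T$ fits the graph there, has a trap, and has a nonzero row with no negative entry. Then, on open sets of realizations of $G$ and of initial states, the shares in $T$ stay bounded away from zero and all others tend to zero.

Start with a cycle $C$, labeled $1\to2\to3\to\cdots$ modulo its length. Put $M_{i+1,i}=1$ and set all other entries to zero. This game is the hypercycle, which is permanent [7, 19]. It therefore has a compact attractor in the interior that uniformly attracts compact sets of interior states, and hence a trap.

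Thus any strategy on a cycle can persist, and any strategy that some cycle avoids can die out. Since sinks are asymptotically stable, a sink can persist, and $A$ can die out whenever another strategy is a sink.

One case remains, in which $A$ is not a sink and lies on no cycle, but can be reached from one. Take a shortest path to $A$ from a strategy on a cycle. Call that cycle $C$ and the rest of the path $v_1\to\dots\to v_m=A$. If $m=1$, let $v_2$ be any strategy that invades $A$.

None of $v_1,\dots,v_m$ lies on a cycle. Consequently $v_2\notin C$, and no arrow leads from any $v_i$, including $v_2$, to $C$ or to an earlier $v_j$. If $m\ge2$, minimality also shows that $v_2$ invades no member of $C$.

We enlarge the hypercycle using Lemma 3. It applies to an invertible game with a trap, with $W=M^{-1}$ and $p=W\mathbf 1>0$. It adds a strategy $v$ with row $(1+\varepsilon)u$ and column $w$, for small $\varepsilon>0$, provided that

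$$u\cdot p=1,\qquad u^\top Ww>0. \tag{6}$$

The enlarged game has the same properties, and its inverse has a negative diagonal entry at $v$. So once $v_i$ has been added, we can add $v_{i+1}$ with $u=e_{v_i}/p_{v_i}$ and $w=-e_{v_i}$. These choices fit $G$ and satisfy (6).

Only the first addition needs care. For the hypercycle, $p=\mathbf 1$, $W_{i,i+1}=1$, and the other entries of $W$ vanish. In each case below, $u\cdot p=u^\top Ww=1$.

1. *Strategy $v_1$ does not invade all of $C$.* Label $C$ so that $v_1$ invades $1$ but not $2$. Add $v_1$ with $u=2e_1-e_2$ and $w=-e_3$, then add $v_2,\dots,v_m$.

2. *Strategy $v_1$ invades all of $C$, but $v_2$ does not.* Label $C$ so that $v_2$ does not invade $1$. Put $h=v_2$ and $k=v_1$. Add $h$ with $u=2e_2-e_1$ and $w=-e_2$, then add $v_3,\dots,v_m$.

3. *Both invade all of $C$.* Then $m=1$. Put $h=v_1$ and $k=v_2$. Add $h$ with $u=2e_1-e_2$ and $w=-e_3$.

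The first game fits $G$. The other two omit $k$, and their entry $M_{h2}$ has the sign prescribed for $M_{hk}$. Lemma 4 repairs this by splitting strategy $2$ into near copies $2$ and $k$. It moves the entry $M_{h2}$ to column $k$, preserves the existence of a trap, and gives $k$ the row

$$M^0_{2\cdot}+\eta\Big(e_2-e_k+\frac{M^0_{h\cdot}-M^0_{2\cdot}}{M^0_{hk}}\Big), \tag{7}$$

where $M^0$ is the split matrix and $\eta>0$ is small.

Row (7) is positive in columns $1$ and $2$, which fits $G$ because $k$ invades all of $C$. In the third case it has no other nonzero entry. In the second it is also negative in column $v_2$ and, if $m\ge3$, in column $v_3$, which fits because $v_1$ invades neither.

In all three cases, only one row of $C$ has acquired a negative entry. Lemma 2 therefore applies, and $A$ persists. We have proved the following.

**Theorem 1 (Fate of a strategy).** *Consider replicator dynamics, any invasion graph $G$ on $n\ge2$ strategies, and any strategy $A$.*

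*(i) If $A$ is not a sink and cannot be reached from a cycle, then for every realization of $G$, $x_A(t)\to0$ exponentially from almost every initial state. Otherwise, $\liminf x_A(t)>0$ on nonempty open sets of realizations and initial states.*

*(ii) If every cycle passes through $A$ and no other strategy is a sink, then for every realization of $G$, $\liminf\bar x_A(t)>0$ from almost every initial state. Otherwise, $x_A(t)\to0$ on nonempty open sets of realizations and initial states.*

*(iii) If $G$ has no cycle, then for every realization, almost every trajectory converges to the vertex of a sink.*

### Unequal activity: three obstructions

We now ask whether all strategies can coexist stably under (1) or (3). An interior equilibrium of (1) is a positive vector $p$, summing to one, with $Mp=\rho\mathbf 1$ for some $\rho$. A positive equilibrium of (3) has the form $p/(1-\rho)$, for such a $p$ with $\rho<1$.

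Let $E$ be the matrix with columns $e_2-e_1,\dots,e_n-e_1$, and put $R=-E^\top ME$. For $2\le k\le n$, let $\beta_k$ be the leading principal minor of $R$ of order $k-1$. Thus $\beta_k$ involves only the first $k$ strategies, and $\beta_2=M_{12}+M_{21}$. The matrix $Q=[p,E]$ has determinant $\pm1$, and $E^\top Mp=0$. Computing $Q^\top MQ$ and $Q^\top\alpha Q$ therefore gives

$$\det(-M)=-\rho\,\beta_n,\qquad \det\alpha=(1-\rho)\,\beta_n. \tag{8}$$

Write $g_i=d_ip_i$ and $g=(g_2,\dots,g_n)^\top$. In the coordinates $x_2,\dots,x_n$, the Jacobian of (1) at $p$ is $-\Lambda R$, where

$$\Lambda=\Big(\sum_{i=1}^n g_i\Big)\operatorname{diag}(g)-gg^\top \tag{9}$$

is positive definite. The trace of this Jacobian is

$$-\sum_{i<j}g_ig_j(M_{ij}+M_{ji}). \tag{10}$$

The Jacobian of (3) is $-D\alpha$, with $D=\operatorname{diag}(r_iN_i)$. In both systems, stability requires $\beta_n>0$.

Three families of graphs admit no stable interior equilibrium.

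**(F1) There are no arrows.** Then (10) is positive. For (3), every principal minor of $D\alpha$ of order two is negative. The characteristic polynomial of the Jacobian thus has a negative coefficient, which precludes stability.

**(F2) One strategy invades all others, and another invades none.** The first has a positive payoff throughout the interior and the second a negative payoff, so there is no interior equilibrium.

The third family needs a definition. Call $G$ *rigid with sign* $\sigma=\pm1$ if three conditions hold:

- Every off-diagonal entry in some row $v$ has sign $\sigma$.
- Every other row $i$ has exactly one entry of sign $\sigma$, in a column $\varphi(i)$.
- These columns $\varphi(i)$ are distinct.

Let $\varphi(v)$ be the remaining column. Then $\varphi$ is a permutation, and we let $c$ count its cycles that avoid $v$.

**(F3) The graph is rigid and $\sigma^{n+1}(-1)^c=-1$.** An example is a cycle without further arrows, together with one strategy that beats each of its members.

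We claim that any interior equilibrium of any realization of a rigid graph has

$$\operatorname{sgn}\beta_n=\sigma^{n+1}(-1)^c, \tag{11}$$

which excludes (F3). Row $v$ shows that $\rho$ has sign $\sigma$. Put $B_{ij}=\sigma M_{i\varphi(j)}p_{\varphi(j)}$, and let $Z$ be $B$ without row and column $v$. The matrix $Z$ has a positive diagonal, nonpositive entries elsewhere, and positive row sums. Hence $\det Z>0$ and $Z^{-1}\ge0$.

Row $v$ of $B$ is nonnegative, and the rest of column $v$ is nonpositive. If $\varphi(v)\ne v$, then $B_{vv}>0$. If $\varphi(v)=v$, the off-diagonal entries of this row and column are all nonzero. Either way, the Schur complement of $Z$ is positive, so $\det B>0$. Therefore $\det(\sigma M)$ has the sign of $\varphi$, which is $(-1)^{n-c-1}$, and (8) gives (11).

### Unequal activity: a criterion that allows vanishing minors

The Fisher–Fuller theorem [20, 21] states that if all leading principal minors of a real matrix are positive, then multiplying it by a suitable positive diagonal matrix makes all its eigenvalues real and positive.

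Suppose that a realization has an interior equilibrium $p$ and that every $\beta_k>0$. Choose $g$ so that $\operatorname{diag}(g)R$ has positive eigenvalues. As $g_1\to\infty$, (9) gives $\Lambda/g_1\to\operatorname{diag}(g)$. For large $g_1$, the activities $d_i=g_i/p_i$ therefore make $p$ stable under (1).

For (3), take $\alpha=\mathbf 1\mathbf 1^\top-\varepsilon M$ with small $\varepsilon>0$. Its leading minors are $1$ and $\varepsilon^{k-1}(\beta_k+O(\varepsilon))$, so suitable growth rates make $p/(1-\varepsilon\rho)$ stable.

Controlling $n-1$ signs at once is difficult, but it is enough to make the minors *vanish*. By Lemma 5, if every $\beta_k\ge0$, an arbitrarily small change in $R$ makes them all positive. We can produce that change by a small perturbation $\Delta$ of $M$ with $\Delta p=0$, since $Q$ is invertible. Subtracting $\Delta_{jj}$ from column $j$ then restores the zero diagonal without affecting $R$ or the equilibrium. The off-diagonal signs survive because they are strict.

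We have reached the following criterion. *Both (1) and (3) admit a stable interior equilibrium with graph $G$ if some realization has an interior equilibrium and, in some ordering of the strategies, $\beta_k\ge0$ for all $k$.*

A single vector can make many minors vanish. Call a nonzero vector $z$ *neutral at level $k$* if it is supported on the first $k$ strategies, its coordinates sum to zero, and $(Mz)_i$ is the same for all $i\le k$. Writing $z=E\zeta$ shows that $\beta_k=0$.

### Unequal activity: constructing coexistence

Let $n\ge20{,}000$, and let $G$ lie outside (F1)–(F3). Put $m=\lceil\log_2(8n+5)\rceil$, so that

$$32(2m+3)\le n/15-2.$$

We construct three vectors that account for all but at most two of the minors. The first is supported on two or three strategies and handles the early levels. The second bridges one level, and the third handles the late levels. Throughout, signs of entries are those prescribed by $G$.

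**Step 1: The sign of the equilibrium payoff.** Call a sign $\sigma$ *admissible* if every row has an entry of that sign. Since (F2) is excluded, some sign is admissible. Let $\Sigma_i$ be the set of columns in which row $i$ has sign $\sigma$.

Call column $j$ *essential* if $\Sigma_i=\{j\}$ for some row $i$, and choose one such row as its *anchor*. Let $q$ be the number of inessential columns, which is also the number of rows that are not anchors.

No row is an anchor for both signs. If both signs are admissible, we can therefore choose $\sigma$ with $q\ge n/2$. If only $\sigma$ is admissible, some row has only entries of sign $\sigma$. Then $q\ge1$, and $q=1$ implies that $G$ is rigid.

**Step 2: Columns that the equilibrium can do without.** We find an arrow $a\to b$, a set $I$ of $32(2m+3)$ strategies, and a set $X$ that is empty or a pair $\{\ell,\ell'\}$. The sets $\{a,b\}$, $I$, and $X$ will be disjoint.

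Every row will have an entry of sign $\sigma$ outside $I\cup X$, with exceptions only when $X\ne\varnothing$. Exceptional rows will lie outside $\{a,b\}\cup I\cup X$ and be of three kinds:

- rows with $\Sigma_i=X$;
- rows with $\Sigma_i=\{j\}$ for some $j\in I$;
- a single row $\omega$, present only when $q=1$.

It suffices to find a set $I$ of at least the stated size, because shrinking $I$ preserves these properties.

Suppose first that $q\ge n/5$. Take $X=\varnothing$ and any arrow $a\to b$, which exists because (F1) is excluded. For each row with $|\Sigma_i|\ge2$, join two members of $\Sigma_i$ by an edge. There are at most $q$ edges. By Turán's theorem, some $q/3$ or more inessential columns span no edge. Removing $a$ and $b$ leaves a set $I$ that contains no $\Sigma_i$.

Suppose instead that $q<n/5$. Let $\ell$ be an inessential column. If $q\ge2$, let $\ell'$ be another. If $q=1$, let $\ell'$ be an essential column whose anchor, which we call $\omega$, is not $\ell$. For each row choose $\psi(i)\in\Sigma_i$, outside $X$ if possible. This is impossible only for $\omega$ and for rows with $\Sigma_i=X$.

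Let $Y$ consist of $X$, the rows that are not anchors, and $\omega$ if present. Then $|Y|\le q+3$. Outside $Y$, the map $\psi$ is injective and avoids $X$. If $\sigma=+1$, choose $b\notin Y$ with $a=\psi(b)\notin Y$, which is possible because $2|Y|<n$. If $\sigma=-1$, choose $b\notin Y$ and $a\notin Y\cup\{b,\psi(b)\}$. In both cases $a\to b$.

Put $Y'=Y\cup\{a,b\}$. At least $3n/5-10$ strategies lie outside $Y'\cup\psi(Y')$. Among them, the edges $\{i,\psi(i)\}$ form a graph of maximum degree at most two. Let $I$ be an independent set containing at least a third of them. For $i\in Y'\cup I$ we have $\psi(i)\notin I$. Every remaining row is an anchor with $\psi(i)\notin X$. The required properties follow.

**Step 3: A seed.** Sort the members of $I$ by the signs of their four entries with $a$ and $b$, and keep a largest class. If an arrow joins this class to $a$ or $b$, in either direction, call that strategy $o$ and put $K_0=\{o\}$. Otherwise put $K_0=\{a,b\}$.

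Call a row *tied* if $\Sigma_i\subseteq I\cup X\cup K_0$. By Step 2, a tied row in $K_0\cup I$ has an entry of sign $\sigma$ in $K_0$. Keep $2m+3$ members of the class that are all tied or all untied. Divide them into single strategies $s_1,s_2,f$ and two sets $S_1,S_2$ of size $m$.

The table defines an ordered set $K$ and a vector $z$ supported on it. Put $T=K\cup S_1\cup S_2$. The letter $s$ stands for any member of $T\setminus K_0$, and $\tau=\pm1$ is the sign prescribed for $M_{so}$.

| Case | $K$ | $z$ | Rows in $K_0$ | Rows $s$ |
|---|---|---|---|---|
| One arrow between $o$ and $s$ | $(o,s_1)$ | $(\tau,-\tau)$ | $M_{os_1}=-\tau$ | $M_{so}=\tau$ |
| Two arrows between $o$ and $s$ | $(o,s_1,s_2)$ | $(1,1,-1)$ | $M_{os_1}=2$, $M_{os_2}=1$ | $M_{so}=1$ |
| $K_0=\{a,b\}$, $b\not\to a$ | $(a,b)$ | $(1,-1)$ | $M_{ab}=-1$, $M_{ba}=1$ | $M_{sa}=-1$, $M_{sb}=-2$ |
| $K_0=\{a,b\}$, $b\to a$ | $(a,b,s_1)$ | $(1,-1,-1)$ | $M_{ab}=1$, $M_{as_1}=-2$, $M_{ba}=\tfrac12$, $M_{bs_1}=-\tfrac12$ | $M_{sa}=-1$, $M_{sb}=-2$ |

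With the unlisted entries equal to zero, $(Mz)_i=1$ for all $i\in T$. Now give each row $s$ small entries of the prescribed signs in the off-diagonal columns of $K\setminus K_0$. Adjust $M_{so}$ or $M_{sa}$ slightly to preserve the equation. All off-diagonal entries in rows $T$ and columns $K$ then have their prescribed strict signs.

**Step 4: Two more vectors.** Choose independent uniform signs $\theta_j$ for $j\in S_1\cup S_2$. For each of the two sets, we require that $\theta_j$ take both values on it. We also require, for every row $i$, that $\theta_j\operatorname{sgn}M_{ij}$ take both values on its members $j\ne i$. The probability that some requirement fails is at most $2(4n+2)2^{-m}<1$, so we can fix signs satisfying all of them.

Let $y'$ equal $\theta$ on $S_1$ and zero elsewhere. Let $y$ equal $\theta$ on $S_2$, with $y_\ell=2$ and $y_{\ell'}=-2$ if $X\neq\varnothing$, and zero elsewhere. Every row can be given entries of the prescribed strict signs in the columns $S_1\cup S_2\cup X$ that make it orthogonal to both $y$ and $y'$. Make such a choice for the rows in $T$.

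**Step 5: The equilibrium.** We complete $M$ and choose $p>0$ so that $Mp=\sigma\mathbf 1$. Let $F$ be the complement of $T\cup X$. Put $p_j=1$ on $F$, and $p_j=\delta$ on $(T\cup X)\setminus K_0$, where $\delta>0$ will be small.

For $i\in T$, write $h_i=\sigma\sum_{j\in K_0}M_{ij}p_j$. The entries of row $i$ in $F$ must sum to $\sigma(1-h_i)+O(\delta)$. For small $\delta$, this can be done with strict signs if $h_i\ne1$ and some entry in $F$ has the sign of $\sigma(1-h_i)$.

An untied row has an entry of sign $\sigma$ in $F$, so $h_i<1$ suffices for it. A tied row has an entry of sign $-\sigma$ in $F$, so $h_i>1$ suffices for it. We choose $p$ on $K_0$ as follows.

- *If $K_0=\{o\}$,* row $o$ is untied and $h_o=0$. Take $p_o$ large if the rows $s$ are tied, and small otherwise.
- *If $K_0=\{a,b\}$ and $\sigma=+1$,* the rows $s$ are untied and $h_s<0$. Take $p_a$ large if row $b$ is tied, and small otherwise. Choose $p_b$ in the same way from row $a$.
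- *If $K_0=\{a,b\}$ and $\sigma=-1$,* rows $a$ and $b$ have sign $\sigma$ in column $f\in F$, so $h_a,h_b<1$ suffices for them. Since $h_b<0$, it is enough to take $p_b$ small. Take $p_a$ large if the rows $s$ are tied, and small otherwise.

Fix $\delta$ small enough and complete the rows in $T$.

For a row $i\notin T$ other than $\omega$, start with any row of the prescribed strict signs that is orthogonal to $y$. Add a large multiple of $\sigma$ times one of the following vectors:

- $e_j$, if some $j\in\Sigma_i$ has $y_j=0$;
- $e_\ell+e_{\ell'}$, if $\Sigma_i=X$;
- $2e_j-e_\ell$, if $\Sigma_i=\{j\}\subset I$ and $y_j=1$;
- $2e_j-e_{\ell'}$, if $\Sigma_i=\{j\}\subset I$ and $y_j=-1$.

By Step 2, one of these applies, and adding it preserves the signs of the row. Each vector is orthogonal to $y$ and has positive inner product with $p$. We can therefore rescale the row to obtain $(Mp)_i=\sigma$ and $(My)_i=0$. For $\omega$, take any row of the prescribed strict signs with $(Mp)_\omega=\sigma$.

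**Step 6: The minors.** The vectors $z,y',y$ have disjoint supports, and each has coordinates of both signs. Some positive diagonal matrix $\Theta$ therefore makes each of $\Theta z,\Theta y',\Theta y$ sum to zero. Replace $M$ by $M\Theta^{-1}$, multiply these vectors and $p$ by $\Theta$, and normalize $p$. The signs are unchanged, and $p$ is an interior equilibrium.

Order the strategies with $K$ first, then the rest of $T$, then $X$, and then the others, with $\omega$ last if present. The levels are covered as follows.

- If $|K|=3$, the first two strategies invade each other, so $\beta_2>0$.
- The vector $z$ is neutral at every level from $|K|$ to $|T|$.
- If $X\ne\varnothing$, every combination of $z$ and $y'$ gives equal payoffs on $T$. Some nonzero combination gives the next strategy that same payoff, since this is one linear condition on two coefficients. That combination is neutral at level $|T|+1$.
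- The vector $y$ is neutral at every level from $|T|+|X|$ to $n$, except possibly at level $n$ when $q=1$.
- If $q=1$, the graph is rigid and lies outside (F3), so $\beta_n>0$ by (11).

Every $\beta_k$ is nonnegative, and the criterion applies. This completes the classification.

**Theorem 2 (Stable coexistence).** *For an invasion graph $G$ on $n\ge20{,}000$ strategies, the following are equivalent.*

*(i) Some realization of $G$ and some activity levels give (1) a linearly stable interior equilibrium.*

*(ii) Some competitive Lotka–Volterra system (3) with invasion graph $G$ has a linearly stable equilibrium with all species present.*

*(iii) The graph belongs to none of the families (F1), (F2), and (F3).*

*For every $n\ge2$, each of (i) and (ii) implies (iii).*

## Discussion

Theorem 1 explains which features of the backsliding model follow from its signs. In both regimes of [1], disruptors $A$, defenders $D$, and the non-punishing public $P$ form the cycle $A\to D\to P\to A$. The accommodation regime adds the arrow $A\to P$. Every cycle passes through $A$ and there is no sink, so disruption must survive. In the accommodation regime, $D$ lies on one cycle and is avoided by another, so its fate must depend on magnitudes, as the threshold in [1] shows directly.

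The theorem also says how this conclusion responds to further strategies. Under replicator dynamics, disruption remains guaranteed, from almost every initial state, as long as the additions create no sink and no cycle that avoids disruptors. Guaranteeing its elimination requires removing every cycle from which it can be reached.

Even that guarantee depends on equal activity. Suppose that disruptors cannot invade the public, and order the strategies $(A,D,P)$ with

$$M=\begin{pmatrix}0&-1&-1\\2&0&-4\\-3&1&0\end{pmatrix}.$$

The graph is the path $A\to D\to P$, so almost every replicator trajectory converges to the all-public state. Now make the public less active, with $d=(8,8,1)$. At the equilibrium $(\tfrac13,\tfrac13,\tfrac13)$, the trace (10) is $-8/9$ and $\beta_3=21$. The equilibrium is stable, and disruptors keep a third of the population.

Theorem 2 shows how general this reversal is. For $n\ge20{,}000$, every acyclic graph with at least one arrow, and with no strategy that invades all others, allows stable coexistence of all its strategies. A single arrow is enough, even when every other pair is bistable. For communities this large, a pattern of pairwise outcomes outside the three families cannot by itself contradict Lotka–Volterra competition as an account of their stable coexistence.

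The results have three limitations.

First, the bound 20,000 is not optimized, and we have not classified the smaller graphs. Some lower bound is needed. Consider three strategies, one of which coexists with each of the others while those two are bistable. This graph lies outside the three families. Yet $\rho>0$ and $\det M<0$ at any interior equilibrium, so (8) gives $\beta_3<0$.

Second, Theorem 2 concerns the existence of parameters with a locally stable equilibrium. The construction may use widely separated activity levels, and it does not estimate the basin of attraction or say how common such parameters are. With equal activity, we determine the fate of each strategy separately but do not classify the graphs that allow all to coexist.

Third, all our models are deterministic. A positive time-averaged share is compatible with ever deeper troughs, in which a finite population would lose the strategy.

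## Methods

### Volume and the average payoff

**Lemma 1.** *For any matrix with zero diagonal, (4) holds under (2) from almost every initial state.*

*Proof.* In the coordinates $\zeta_i=\log(x_i/x_n)$, $i<n$, the flow is $\dot\zeta_i=\pi_i-\pi_n$. Since $\partial\pi_j/\partial\zeta_i=x_i(M_{ji}-\pi_j)$, its divergence is

$$\sum_{i=1}^n x_i\,(M_{ii}-\pi_i-M_{ni}+\pi_n)=-\bar\pi.$$

The term $i=n$ has been included because it is zero.

The velocity is bounded, so the image of a ball $\mathcal B$ at time $k$ has volume $O(k^{n-1})$. By Liouville's formula, this volume is $\int_{\mathcal B}\exp(-\int_0^k\bar\pi\,ds)\,d\zeta$. The series

$$\sum_{k\ge1}k^{-n-1}\exp\Big(-\int_0^k\bar\pi\,ds\Big)$$

is therefore integrable over $\mathcal B$ and finite almost everywhere. At such a point, $\int_0^k\bar\pi\,ds\ge-(n+1)\log k$ for all large integers $k$. Since $\bar\pi$ is bounded, (4) follows. ∎

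### Traps in larger games

Let $U$ be a trap with return time $t_0$. Continuous dependence gives a compact set $U'$ of interior states and a positive tolerance with the following property. A curve that starts in $U$, and satisfies the replicator equation with an error below the tolerance, stays in the interior of $U'$ and lies in the interior of $U$ at times $t_0,2t_0,\dots$.

Suppose that a larger game has coordinates $(\hat x,H)$, with $\hat x$ a state of the smaller game and $H$ real. Let $J$ be a compact interval. If the error in the equation for $\hat x$ is below the tolerance on $U'\times J$, and $\dot H$ points strictly into $J$ at its endpoints there, then $U\times J$ is a trap. We use this observation in Lemmas 3 and 4, together with the identity

$$\frac{d}{dt}\sum_i\lambda_i\log x_i=\lambda^\top Mx\qquad\text{whenever }\sum_i\lambda_i=0.$$

**Lemma 2 (Excluding outsiders).** *Let a game on $T$ fit $G$ there, have a trap, and have a nonzero nonnegative row. Then, on nonempty open sets of realizations of $G$ and of initial states, the shares in $T$ stay bounded away from zero and all other shares tend to zero.*

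*Proof.* Extend the matrix by zeros. Let $j$ be the nonnegative row, and let $\hat x$ give the relative shares within $T$. The payoff of $j$ has a positive lower bound $2\gamma$ on $U'$, while every strategy outside $T$ has payoff zero.

For all sufficiently close matrices, $\frac d{dt}\log(x_i/x_j)\le-\gamma$ for $i\notin T$, as long as $\hat x\in U'$ and these ratios are small. The error in the equation for $\hat x$ is then below the tolerance. A trajectory that starts with $\hat x\in U$ and small ratios therefore keeps $\hat x\in U'$, and the ratios tend to zero. Every neighborhood of a matrix that fits $G$ contains an open set of realizations. ∎

**Lemma 3 (Adding a strategy).** *Let a game $M$ on $T$ be invertible and have a trap, with $W=M^{-1}$ and $p=W\mathbf 1>0$. Let $u$ and $w$ satisfy (6). Add a strategy $v$ with row $(1+\varepsilon)u^\top$ and column $w$. For small $\varepsilon>0$, the resulting matrix $M'$ is invertible, has a trap, and satisfies $M'^{-1}\mathbf 1>0$ and $(M'^{-1})_{vv}<0$.*

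*Proof.* Put $\kappa=u^\top Ww>0$. Block inversion gives

$$(M'^{-1})_{vv}=-\frac1{(1+\varepsilon)\kappa},\qquad (M'^{-1}\mathbf 1)_v=\frac{\varepsilon}{(1+\varepsilon)\kappa},$$

and the other coordinates of $M'^{-1}\mathbf 1$ are $p+O(\varepsilon)$.

Write $|p|=\sum_ip_i$ and $\lambda^\top=\big((1+\varepsilon)u-\varepsilon\mathbf 1/|p|\big)^\top W$. The coordinates of $\lambda$ sum to one. The function $H=\log x_v-\sum_{i\in T}\lambda_i\log x_i$ satisfies

$$\dot H=\frac{\varepsilon(1-x_v)}{|p|}-(\lambda\cdot w)\,x_v=\frac{\varepsilon}{|p|}-\big(\kappa+O(\varepsilon)\big)x_v.$$

Let $\hat x$ give the relative shares within $T$. Then

$$H=\log\frac{x_v}{1-x_v}-\sum_{i\in T}\lambda_i\log\hat x_i,$$

and the sum is bounded on $U'$ uniformly in small $\varepsilon$. For a large constant $b$, independent of $\varepsilon$, the derivative $\dot H$ therefore points inward at the endpoints of $J=[\log\varepsilon-b,\log\varepsilon+b]$. On $U'\times J$ we have $x_v=O(\varepsilon)$, so the error in the equation for $\hat x$ is $O(\varepsilon)$. ∎

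**Lemma 4 (Splitting a strategy).** *Let a game $M$ have a trap, and let the nonzero entries of column $2$ be $M_{32}$ and $M_{h2}$, with $h\ne3$. Add a strategy $k$ whose row copies row $2$. Define $M^0$ by $M^0_{32}=2M_{32}$ and $M^0_{hk}=2M_{h2}$, with all other entries of columns $2$ and $k$ zero and the remaining columns unchanged. For small $\eta>0$, replacing row $k$ by (7) gives a game with zero diagonal that has a trap.*

*Proof.* The entry of (7) in column $k$ is $\eta(-1+1)=0$. Obtain $\hat x$ by merging the shares of $2$ and $k$. When $\eta=0$ and $x_k=x_2$, the vector $\hat x$ follows the replicator equation of $M$ exactly. Put

$$H=\log\frac{x_k}{x_2}-\frac{\eta}{M^0_{hk}}\log\frac{x_h}{x_2}.$$

For small $\eta$ and fixed $\hat x$, this function increases with $x_k/x_2$ and takes every real value, so $(\hat x,H)$ are coordinates. By (7),

$$\dot H=\eta\,(x_2-x_k).$$

For $\hat x\in U'$ and $|H|\le1$, we have $H=\log(x_k/x_2)+O(\eta)$. Choose a small $b>0$, and then a much smaller $\eta$. The derivative $\dot H$ points inward at the endpoints of $J=[-b,b]$, and the error in the equation for $\hat x$ is $O(b+\eta)$. ∎

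### Perturbing vanishing minors

**Lemma 5.** *A real square matrix whose leading principal minors are nonnegative is a limit of matrices whose leading principal minors are positive.*

*Proof.* Let $R_j$ be the leading block of order $j$, and let $k$ be the largest index with $\det R_k=0$. We find an arbitrarily small change that makes $\det R_k$ positive and leaves the earlier minors unchanged. The later minors stay positive by continuity, so repeating the argument proves the lemma. The case $k=1$ is immediate.

Suppose that $R_{k-1}$ has nullity at least two. Let $j<k-1$ be the largest index for which $R_j$ has nullity at most one. Some left null vector of $R_{k-1}$ has a nonzero coordinate $i>j$, since otherwise $R_j$ would have two independent left null vectors. Likewise, some right null vector has a nonzero coordinate $i'>j$.

Changing the entry $(i,i')$ raises the rank of $R_{k-1}$ by one. It does not affect the blocks of order at most $j$. Those of order $j+1,\dots,k-1$ remain singular, because each had nullity at least two. The determinant of $R_k$ is affine in this entry, so we can choose the direction of the change to keep it nonnegative. After finitely many such changes, either $\det R_k>0$ or $R_{k-1}$ has nullity at most one.

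In the latter case the adjugate of $R_{k-1}$ is nonzero. As a function of the last row and column of $R_k$, the determinant is then a nonzero polynomial that is affine in each variable, and hence harmonic. By the maximum principle, it takes positive values arbitrarily near any of its zeros. ∎

## Data availability

The study uses no empirical data or simulations.
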